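\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\sect}[1]{\vspace{5mm}\par{\bf #1}\hspace{3mm}}
\newcommand{\subs}[1]{\vspace{3mm}\par{\em #1}\hspace{2mm}}
\newcommand{\stm}[1]{\vspace{3mm}\par{\sc #1}.\ }
\newcommand{\pf}{\par{\sc Proof}.\ }
\newcommand{\done}{\hspace{0.1in}\rule{1.5mm}{3mm}\vspace{3mm}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}
\begin{document}

\begin{center}
{\bf\Large Minimax Convergence Rates of Common Random Numbers for Ordered Simulation Outputs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\begin{center}
\parbox{5.2in}{With common random numbers, the Kiefer-Wolfowitz algorithm is known to converge at the rate $n^{-2/5}$ when sample paths jump and $n^{-1/2}$ when they are smooth. We determine how far these rates can be improved for bounded outputs that are {\em ordered}: a common seed never ranks two parameters against their means. Binary outputs generated by inversion are an example. The objective is strongly convex with bounded derivatives up to an integer order $\beta\ge3$, its minimizer lies in a known small ball, and seeds can be replayed but not read or chosen. The Kiefer-Wolfowitz algorithm then converges at the rate $n^{-2/3}$. If each seed may be used $k\ge2$ times, the minimax number of evaluations for error $\eps$ in dimension $d$ is of order $d^{3/2}2^{-k}\eps^{-\beta/(\beta-1)}$, for $k$ below an explicit logarithmic threshold and $d$ not exponentially large. With unlimited replay and fixed $d$, the minimax rate is $n^{-(\beta-1)/2}$. Without order, three output values prevent any improvement on $n^{-2/5}$ for $\beta=3$.}
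\end{center}

\sect{1. Introduction.}
Let $\Theta$ be the closed unit ball of $R^d$. A simulation run at the parameter $\theta\in\Theta$ with the seed $\xi$ returns a number $Y(\theta,\xi)=L(X(\theta,\xi))$. We seek the minimizer $\theta^*$ of $J(\theta)=E[Y(\theta,\xi)]$, and measure accuracy by the root mean square error (RMSE) of the estimate of $\theta^*$. The algorithm of Kiefer and Wolfowitz (1952), or KW algorithm, steps against a finite difference of two runs. It uses {\em common random numbers} (CRN) if the two runs share a seed.

For independent runs and a strongly convex $J$ with $\beta$ derivatives, the optimal rate is $n^{-(\beta-1)/(2\beta)}$ [Polyak and Tsybakov (1990)]. Under Gaussian noise, an objective error of order $\eps^2$ takes $d^2\eps^{-2\beta/(\beta-1)}$ evaluations, up to constants [Akhavan et al. (2024); Zhang et al. (2026)].

Dai (2015) studied the KW algorithm with CRN for $d=1$ and $\beta=3$. The rate obtained there is $n^{-2/5}$ when the random variate generator makes the sample paths jump. It is $n^{-1/2}$, described as the best possible for stochastic approximation, when inversion yields smooth paths. Related rates appear in L'Ecuyer and Yin (1998) and Kleinman et al. (1999), and for trust-region methods in Ha et al. (2024) and Dzahini et al. (2026). For convex Lipschitz sample paths, Duchi et al. (2015) proved that a square-root rate in the objective value is minimax, and that $k\le d$ evaluations per seed save a factor of order $k$ in the number of seeds.

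These analyses do not exploit a feature of the simplest simulation with jumps. A Bernoulli variable generated by inversion has the form $Y=1\{\xi<J(\theta)\}$. Two runs with one seed may tie, but they never put two parameters in the wrong order. We call any output with this property {\em ordered}. It arises whenever $L$ is monotone and $X$ is generated by inversion from a family of laws that is totally ordered stochastically. Examples are Poisson, binomial and geometric laws whose parameter is an unknown function of $\theta$. Monotonicity has long been used to guarantee that CRN reduces variance [Glasserman and Yao (1992)]. We show that order changes the rate, and we find the best rate.

Consider bounded ordered outputs, a strongly convex $J$ with bounded derivatives up to order $\beta\ge3$, and a minimizer in a known ball of small, dimension-free radius. Seeds may be replayed, but not read or chosen. Let $N(\eps,k)$ be the minimax number of evaluations needed for RMSE $\eps$ when each seed is used at most $k$ times. For $k\ge2$, small $\eps$ and $\log(d/\eps)\le\eps^{-1/(\beta-1)}$, we prove that $N(\eps,k)$ equals
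\begin{equation}
\frac{d^{3/2}}{2^{k}\,\eps^{\beta/(\beta-1)}}+\frac{1+d/k}{\eps^{2/(\beta-1)}}+d
\label{main}
\end{equation}
up to logarithmic factors. At both ends of the range of $k$, as specified in Corollary 1, there is no logarithmic loss. Thus each further evaluation allowed per seed halves the total work, until the second term takes over. For fixed $d$, the optimal rate is $n^{-(\beta-1)/\beta}$ with pairs and $n^{-(\beta-1)/2}$ with unlimited replay. For $\beta=3$ these are $n^{-2/3}$, attained by the KW algorithm itself, and $n^{-1}$. We know of no earlier minimax result for this feedback.

Several ingredients are borrowed. Spherical differences and the boosting of confidence by repetition go back to Nemirovski and Yudin (1983). Concentration on the sphere is used as in Shamir (2017) and Akhavan et al. (2024). The hard objectives are those of Zhang et al. (2026), although their Gaussian information bound has no counterpart here. The outer iteration of Section 4 is the random pursuit of Stich et al. (2013). Line searches from noisy comparisons were studied by Jamieson et al. (2012), and extrapolation of finite differences by Fabian (1967). What is added is an information bound based on log-concavity of the posterior, and a line search that extrapolates the chords of level sets whose heights are unknown.

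Section 2 treats the KW algorithm. Section 3 proves the lower bound, and Section 4 constructs algorithms that attain it. Section 5 shows that order cannot be dropped and gives a queueing example. Section 6 collects the rates.

\sect{2. The KW algorithm for ordered outputs.}
Fix an integer $\beta\ge3$ and constants $0<K_1\le1/8$ and $K_2\ge1/2$. The letters $c,C$ denote positive constants that depend only on $\beta,K_1,K_2$. So do $r_0\le1/4$, which is chosen in Section 4.3, and $\eps_0$. We assume the following.
\begin{itemize}
\item[(A1).] $0\le Y\le1$, and $J(\theta)\le J(\theta')$ implies $Y(\theta,\xi)\le Y(\theta',\xi)$ almost surely.
\item[(A2).] $J\in C^\beta(\Theta)$, $\nabla^2J\succeq K_1I$, and the derivatives of $J$ of orders $2,\dots,\beta$ have multilinear operator norm at most $K_2$.
\item[(A3).] $|\theta^*|\le r_0$.
\end{itemize}
Random directions $u$ are always uniform on the unit sphere and independent of the past. The next lemma is the Poincar\'e inequality on the sphere, whose constant is $1/(d-1)$ for $d\ge2$. For $d=1$ it is immediate.

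\stm{Lemma 1}{\em If $f$ is odd and $\lambda$-Lipschitz on the unit ball, then $E[f(u)^2]\le2\lambda^2/d$.}

\vspace{3mm}
Let $\Pi$ be the projection onto the ball of radius $1/2$. With $\theta_1=0$ and a fresh seed at each step, the KW algorithm with CRN is
\begin{equation}
\theta_{j+1}=\Pi(\theta_j-a_jh_j),\qquad
h_j=d\,u_j\,\frac{Y(\theta_j+\delta_ju_j,\xi_j)-Y(\theta_j-\delta_ju_j,\xi_j)}{2\delta_j}.
\label{kw}
\end{equation}

\stm{Theorem 1}{\em Assume (A1)-(A3). Take $a_j=3/(K_1(j+2))$ and $\delta_j=\frac12\min\{1,\sqrt d\,j^{-1/3}\}$. Then the RMSE of $\theta_{n+1}$ is at most $Cd\,n^{-2/3}$ for all $n\ge1$.}

\pf Condition on $\theta_j=\theta$ and omit the index. By the divergence theorem, $E[h]$ is the average of $\nabla J$ over the ball of radius $\delta$ about $\theta$. It is therefore within $K_2\delta^2/2$ of $\nabla J(\theta)$.

Put $f(u)=J(\theta+\delta u)-J(\theta-\delta u)$. Given $u$, the numerator in (\ref{kw}) lies in $[-1,1]$ and has constant sign, by (A1). Its second moment is thus at most $|f(u)|$. The function $f$ is odd, and its Lipschitz constant is at most $\delta(2|\nabla J(\theta)|+K_2\delta^2)$. Lemma 1 gives
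\[ E|h|^2\le Cd^{3/2}\left(\delta+|\theta-\theta^*|/\delta\right). \]
For $e_j=E|\theta_j-\theta^*|^2$, strong convexity and Young's inequality now yield
\begin{align*}
e_{j+1}&\le(1-2K_1a_j)e_j+Ca_j\delta_j^2\sqrt{e_j}+Ca_j^2d^{3/2}(\delta_j+\sqrt{e_j}/\delta_j)\\
&\le(1-K_1a_j)e_j+C(a_j\delta_j^4+a_j^2d^{3/2}\delta_j+a_j^3d^3\delta_j^{-2}).
\end{align*}
Multiplying by $j(j+1)(j+2)$, we obtain
\[ j(j+1)(j+2)e_{j+1}\le(j-1)j(j+1)e_j+C(d^2j^{2/3}+d^3). \]
Summation gives $e_{n+1}\le C(d^2n^{-4/3}+d^3n^{-2})$. This proves the claim for $n\ge d^{3/2}$. For smaller $n$ it follows from $e_{n+1}\le1$.\done

For a Bernoulli output and $d=1$, the jump coefficient $M_1(\theta)$ in Dai (2015, Lemma 3) equals $2|J'(\theta)|$. It vanishes at $\theta^*$, so the variance of $h_j$ tends to zero although the paths jump. This is why the rate $n^{-1/2}$ can be exceeded.

\sect{3. Lower bounds for arbitrary algorithms.}
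At each step, an algorithm selects a point of $\Theta$ and a seed, and observes the value of $Y$. The seed is either fresh and independent of the others, or an earlier seed that has been evaluated fewer than $k$ times. The selection may depend on all previous observations and on an independent randomization. In particular, evaluations of different seeds may be interleaved. The seeds themselves are not observed.

Let $N(\eps,k)$ be the least $n$ for which some algorithm makes at most $n$ evaluations and has RMSE at most $\eps$ on every problem satisfying (A1)-(A3). We allow $k=\infty$, with $2^{-k}=1/k=0$.

For a probability measure $\nu$ and $f\ge0$, write $\Ent_\nu(f)=\nu(f\log f)-\nu(f)\log\nu(f)$. This quantity is nonnegative.

\stm{Lemma 2}{\em Let the density of $\nu$ be $\exp(-|v|^2/2\sigma^2)$ times a log-concave function, which may vanish outside a convex set. If $f\ge0$ is $\lambda$-Lipschitz, then $\Ent_\nu(f)\le\sigma\lambda$.}

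\pf The inequality of Brascamp and Lieb (1976) states, for such $\nu$, that $Var_\nu[f]\le\sigma^2\nu(|\nabla f|^2)$. We may suppose $\nu(f)>0$. By Jensen's inequality and $\log(1+z^2)\le z$ for $z\ge0$,
\[ \Ent_\nu(f)\le\nu(f)\log\left(1+\frac{Var_\nu[f]}{\nu(f)^2}\right)\le\sqrt{Var_\nu[f]}\le\sigma\lambda. \]
\done

\stm{Theorem 2}{\em For all $d\ge1$, $k\ge2$ and $\eps\le\eps_0$, $N(\eps,k)$ is at least $c$ times the expression (\ref{main}). This holds already for Bernoulli outputs generated by inversion.}

\pf Fix a smooth function $\chi_0:R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$, and put $\chi(\theta)=\chi_0(|\theta|^2)$. Let $r=20\eps$ and $\delta=Ar^{1/(\beta-1)}$. For $|v|\le r$ define
\begin{equation}
J_v(\theta)=\frac12+\frac{|\theta|^2}{8}-\frac{\langle v,\theta\rangle}{4}\chi(\theta/\delta),\qquad Y=1\{U<J_v(\theta)\},
\label{hard}
\end{equation}
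where the seed $U$ is uniform on $[0,1]$.

The $j$th derivative of the last term of $J_v$ has operator norm at most $Cr\delta^{1-j}$, uniformly in $d$. Choose $A$ large, and then $\eps_0$ small. Then $\delta\le1$, $r\le\min\{r_0,\delta/2\}$, and these norms are at most $1/8$ for $2\le j\le\beta$. Hence (A1)-(A3) hold, and the minimizer of $J_v$ is $v$. For each $\theta$, the map $v\mapsto J_v(\theta)$ is affine and $(\delta/4)$-Lipschitz.

Suppose that an algorithm with $n$ evaluations has RMSE at most $\eps$ for all these problems. Number the seeds $U_1,\dots,U_n$ in order of first use.

{\em Step 1: the information needed.} Put $\sigma^2=r^2/(4d)$. Draw $v$ from $N(0,\sigma^2I)$ conditioned on $|v|\le r$, an event of probability at least $3/4$. The differential entropy of $v$ is at least $\frac d2\log(2\pi\sigma^2)-\log\frac43$. That of the estimation error is at most $\frac d2\log(2\pi e\eps^2/d)$. Let ${\cal I}$ be the mutual information between $v$ and the full history, including the randomization. Then
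\begin{equation}
{\cal I}\ge\frac d2\log\frac{100}{e}-\log\frac43\ge d.
\label{need}
\end{equation}
Each answer is one bit, so $n\ge d$.

{\em Step 2: the information in one evaluation.} Fix a history. The likelihood of the answers received so far from a given seed is
\[ \Big(\min_{\theta\ {\rm answered}\ 1}J_v(\theta)-\max_{\theta\ {\rm answered}\ 0}J_v(\theta)\Big)_+, \]
where an empty minimum is $1$ and an empty maximum is $0$. This is the positive part of a concave, $(\delta/2)$-Lipschitz function of $v$. In particular it is log-concave. The likelihood of the history is the product of these factors over the seeds.

Let $p(v)$ be the factor of the seed to be evaluated next. Let $p_0(v)$ and $p_1(v)$ be its values after the answers $0$ and $1$, so that $p=p_0+p_1$. Let $\nu$ be the probability measure proportional to the prior, times the factors of all other seeds, times $1\{p>0\}$. The set $\{p>0\}$ is convex, so Lemma 2 applies to $\nu$.

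The posterior is $p\,\nu/\nu(p)$, and the answer $y$ has probability $p_y(v)/p(v)$ given $v$. The conditional mutual information between $v$ and the next answer is therefore
\begin{equation}
\frac{\Ent_\nu(p_0)+\Ent_\nu(p_1)-\Ent_\nu(p)}{\nu(p)}
\le\frac{\sigma\delta}{\nu(p)}
=\sigma\delta\,E\Big[\frac1{p(v)}\,\Big|\,{\rm history}\Big].
\label{incr}
\end{equation}

{\em Step 3: summation.} Fix $v$, the randomization, and all seeds except $U_i$. The run is then determined by the answers of seed $i$. The occasions on which this seed can be evaluated are thus the nodes of a binary tree with fewer than $2^k$ nodes. A node with factor $p$ is reached with probability $p(v)$. Hence the sum of $1/p(v)$ over all evaluations of seed $i$ has expectation at most $2^k$. The chain rule, (\ref{need}) and (\ref{incr}) give $d\le\sigma\delta\,2^kn$, that is,
\[ n\ge\frac{2d^{3/2}}{2^kr\delta}. \]
This is the first term of (\ref{main}), up to a constant.

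{\em Step 4: most seeds are uninformative.} Call a seed {\em active} if $|U-1/2|\le\delta^2/4$. We have $|J_v(\theta)-1/2|\le\delta^2/4$ for $|\theta|\le\delta$, and $J_v(\theta)=J_0(\theta)$ otherwise. So the sample path of an inactive seed does not depend on $v$.

Condition on the randomization, on the set $S$ of indices of active seeds, and on the values of the inactive seeds. All of these are independent of $v$, and at most $2^{k|S|}$ histories remain possible. Thus $d\le{\cal I}\le kE|S|=kn\delta^2/2$, and $n\ge2d/(k\delta^2)$.

Finally, $S$ is empty with probability at least $1-n\delta^2/2$. In that event the algorithm returns the same point for $v$ and $-v$. Taking $|v|=r$ gives $\eps^2\ge r^2(1-n\delta^2/2)$, whence $n\ge\delta^{-2}$. The four lower bounds together prove the theorem.\done

For $\beta=3$, Theorems 1 and 2 show that $N(\eps,2)$ is of order $(d/\eps)^{3/2}$, with no restriction on $d$. The KW algorithm is then optimal among all methods that use each seed at most twice.

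\sect{4. Algorithms that attain the lower bound.}
We first reduce to Bernoulli outputs. Attach to each seed an independent uniform variable $V$, and replace $Y(\theta,\xi)$ by $1\{V<Y(\theta,\xi)\}$. By (A1), the events $\{V<Y(\theta,\xi)\}$ at finitely many points are almost surely nested, and their probabilities are $J(\theta)$. The new output therefore has the same finite-dimensional laws as
\begin{equation}
1\{U<J(\theta)\},\qquad U\ \mbox{uniform on }[0,1].
\label{thr}
\end{equation}
Given its randomization, an algorithm with finitely many binary answers can visit only finitely many points. So we may assume that the output is (\ref{thr}). A seed is then a membership test for the convex set $\{J\le U\}$, whose height $U$ is unknown.

\subs{4.1. Chords of level sets.}
For a scale $\delta>0$, put
\[ H=K_2/K_1+4,\qquad\kappa=4\sqrt{K_2/K_1}\le H,\qquad q=\beta^\beta, \]
\[ \tau_i=(2\kappa^2)^i\delta,\qquad I_i=[\tau_i/\kappa,\ \kappa\tau_i]\quad(0\le i\le q),\qquad W=\kappa\tau_q. \]
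The intervals $I_i$ are at distance at least $\delta$ from one another, and $W=C\delta$. Call $\theta$ {\em $\delta$-central} if
\[ \delta\le\delta_0,\qquad|\theta|\le1/4,\qquad|\theta-\theta^*|\le c_0\delta. \]
Here $c_0\le1/\kappa$ and $\delta_0$ are sufficiently small constants. In particular, $W+\delta\le1/2$.

Fix such a point and a unit vector $u$. Write $\phi(t)=J(\theta+tu)-J(\theta)$, and define
\[ \Psi(x,s)=\int_0^1\phi'(s+z(x-2s))\,dz,\qquad|x|\le\delta,\quad0\le s\le W. \]
Since $(2s-x)\Psi(x,s)=\phi(s)-\phi(x-s)$, a zero of $\Psi$ describes a horizontal chord of $\phi$ with end points $s$ and $x-s$. The next lemma says that the asymmetry $x$ of the chord is nearly a polynomial in $s$.

\stm{Lemma 3}{\em Let $\theta$ be $\delta$-central. The equation $\Psi(x,s)=0$ has a unique root $x(s)$. This root is $(K_2/K_1)$-Lipschitz in $s$, and $|x(s)|\le\delta/(4H)$. For each $u$ there is a polynomial $\pi$ of degree at most $q$ with
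\[ \max_{0\le s\le W}|x(s)-\pi(s)|\le\omega(u),\qquad\mbox{where }\ E[\omega(u)^2]\le C\delta^{2\beta-2}/d. \]}

\pf By (A2),
\[ K_1/2\le\partial_x\Psi\le K_2/2,\qquad|\partial_s\Psi|\le K_2/2, \]
\[ |\Psi(0,s)|\le|\nabla J(\theta)|+K_2s^2/2\le C(c_0+\delta_0)\delta. \]
These bounds imply the assertions about the root when $c_0$ and $\delta_0$ are small.

Let $\mathcal R$ be the remainder after the Taylor polynomial of degree $\beta-1$ of $J$ at $\theta$. Then $|\nabla\mathcal R(y)|\le C|y|^{\beta-1}$ and $\|\nabla^2\mathcal R(y)\|\le C|y|^{\beta-2}$. Write
\[ \phi(t)=\sum_{j=1}^{\beta-1}b_j(u)t^j+\mathcal R(tu),\qquad\rho(t)=\langle\nabla\mathcal R(tu),u\rangle. \]
Let $\tilde\Psi$ be defined like $\Psi$, with the sum in place of $\phi$. It is a polynomial of degree at most $\beta-2$. We have $\partial_x\tilde\Psi=b_2+O(\delta)$ and $b_2\ge K_1/2$. Moreover
\[ |\tilde\Psi(0,s)|\le B:=\sum_{j\ {\rm odd}}|b_j|W^{j-1}\le C(c_0+\delta_0)\delta. \]

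Set $\pi_0=0$ and $\pi_{j+1}(s)=\pi_j(s)-\tilde\Psi(\pi_j(s),s)/b_2$. The map $x\mapsto x-\tilde\Psi(x,s)/b_2$ has Lipschitz constant at most $C\delta\le1/2$ on $[-\delta,\delta]$. By induction,
\[ |\pi_j(s)|\le2B/b_2\le\delta,\qquad|\tilde\Psi(\pi_j(s),s)|\le(C\delta)^jB. \]
Take $\pi=\pi_{\beta-2}$. Its degree is at most $(\beta-2)^{\beta-2}\le q$.

The difference $\Psi-\tilde\Psi$ is $C\delta^{\beta-2}$-Lipschitz in $x$. At $x=0$ it equals $(2s)^{-1}\int_0^s(\rho(t)+\rho(-t))\,dt$, or $0$ if $s=0$. Consequently
\[ |x(s)-\pi(s)|\le\frac{2}{K_1}|\Psi(\pi(s),s)|\le C\delta^{\beta-2}B+C\int_0^W|\rho(t)+\rho(-t)|\,\frac{dt}{t}. \]
Let $\omega(u)$ be the right side.

For odd $j$, the coefficient $b_j(u)$ is odd in $u$. Its Lipschitz constant is $|\nabla J(\theta)|\le C\delta$ if $j=1$, and at most $C$ otherwise. The function
\[ \rho(t)+\rho(-t)=\langle\nabla\mathcal R(tu)+\nabla\mathcal R(-tu),u\rangle \]
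is also odd in $u$, with Lipschitz constant $Ct^{\beta-1}$. Lemma 1 and Minkowski's inequality give the bound on $E[\omega^2]$.\done

Suppose that a seed answers $0$ on the line exactly for $t\in[s',s]$, where $s'<0$ and $s\in I_i$. We call $(s',s)$ its {\em chord}. Then $\phi(s')=\phi(s)$. Since $|x(s)|<s$, strict convexity forces $s+s'=x(s)$.

Now suppose that, for each $i=0,\dots,q$, both ends of one such chord are known to within $\zeta$, with estimates $\hat s_i'$ and $\hat s_i\in I_i$. Then $|\hat s_i+\hat s_i'-x(\hat s_i)|\le H\zeta$. Let $\hat\pi$ be the polynomial of degree at most $q$ that takes the values $\hat s_i+\hat s_i'$ at the nodes $\hat s_i$. The nodes are $\delta$-separated, so their Lagrange polynomials are bounded by a constant on $[0,W]$. Comparing $\hat\pi$ with $\pi$, we find a constant $\Lambda\ge1$ such that
\begin{equation}
\max_{0\le s\le W}|\hat\pi(s)-x(s)|\le\Lambda(\zeta+\omega(u)).
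\label{interp}
\end{equation}

\subs{4.2. The line search.}
Put $\eta=\delta^{\beta-1}/\sqrt d$ and $\ell_\delta=\log(d/\delta)$. A {\em line search} at $(\theta,u)$ is a procedure that returns $\hat x\in[-\delta,\delta]$ with
\begin{equation}
|\hat x-x(0)|\le C(\eta+\omega(u))\quad\mbox{almost surely}.
\label{ls}
\end{equation}
Its cost is its number of evaluations.

\stm{Lemma 4}{\em (a) For every $k\ge2$, a line search at a $\delta$-central point can be made at expected cost at most
\[ C\left(\sqrt d\,2^{-k}\delta^{-\beta}+\ell_\delta\delta^{-2}\right)(1+\ell_\delta\delta^2). \]
(b) If $k\ge C\ell_\delta$, then $T$ successive line searches at adaptively chosen $\delta$-central points can be made at total expected cost at most
\[ C\left((1+T\ell_\delta/k)\delta^{-2}+T\ell_\delta\right). \]}

\pf In each case we construct a polynomial $\hat\pi$ and return $\hat\pi(0)$, clipped to $[-\delta,\delta]$. For $\delta/2\le|t|\le W$, the derivative $\phi'(t)$ has the sign of $t$, and $c\delta\le|\phi'(t)|\le C\delta$. Let $k_0$ be a large constant, specified below.

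{\em Part (a) for $k<k_0$.} For each $i$, take $s=\tau_i$. The matching point $s'=x(s)-s$ lies in $[-2\tau_i,-\tau_i/2]$. Given an interval of length $l$ containing $s'$, compare $s$ alternately with its two trisection points. Use a fresh seed for each pair, and stop when the two answers differ. This shows without error on which side of that trisection point $s'$ lies, and so removes at least a third of the interval.

One of the two points is at distance at least $l/6$ from $s'$. The expected cost of the step is therefore at most $C/(\delta l)$. Reaching length $\eta$ costs $C/(\delta\eta)=C\sqrt d\,\delta^{-\beta}$ in expectation. Then (\ref{interp}) gives (\ref{ls}).

{\em Part (a) for $k\ge k_0$.} Let $l_j=2^{-j}\delta/(4H)$. We construct polynomials $\hat\pi_j$ with
\begin{equation}
\max_{0\le s\le W}|\hat\pi_j(s)-x(s)|\le l_j+\Lambda\omega(u),
\label{inv}
\end{equation}
starting from $\hat\pi_0=0$. The current polynomial predicts the left end of a chord from its right end. Nearly all of the $k$ evaluations can thus be spent on the right end. Given $\hat\pi_j$, do the following for each $i=0,\dots,q$.
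\begin{enumerate}
\item Evaluate a fresh seed at $t=\tau_i$ and $t=2\tau_i$. Unless the answers are $0$ and $1$, discard it and repeat this step.
\item Bisect $[\tau_i,2\tau_i]$ for the right end $s$ of its chord, using
\[ m=\min\{k-k_0,\ \lceil\log_2(\tau_i/l_j)\rceil\} \]
evaluations. Let $y$ be the left end of the resulting interval. Evaluate at $y+l_j$. If the answer is $0$, discard the seed and return to step 1. Otherwise $s\in[y,y+l_j)$.
\item Put $y'=\hat\pi_j(y)-y$, and evaluate at $y'-Hl_j$ and $y'+Hl_j$. Unless both points lie in $[-1/2,1/2]$ and the answers are $1$ and $0$, end the whole search with $\hat\pi=\hat\pi_j$.
\item The left end $s'$ now lies between these two points. Locate $s$ and $s'$ to within $l_j/(2\Lambda)$ by a bounded number of further bisections.
\end{enumerate}
Choose $k_0$ to cover all evaluations of a seed other than the $m$ bisections. Then no seed is used more than $k$ times. Interpolating the $q+1$ chords gives $\hat\pi_{j+1}$, which satisfies (\ref{inv}) by (\ref{interp}). We stop when $l_j\le\eta$, and then (\ref{ls}) holds.

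It remains to consider an early exit in step 3. If $\Lambda\omega(u)\le l_j$, then
\[ |s'-y'|\le|x(s)-x(y)|+|s-y|+|x(y)-\hat\pi_j(y)|\le(H-1)l_j. \]
Also $s'\le-3\delta/4$ and $2Hl_j\le\delta/2$. Hence $-1/2\le y'-Hl_j<s'<y'+Hl_j<0$, and the test is passed. An early exit therefore implies $l_j<\Lambda\omega(u)$, and (\ref{inv}) again gives (\ref{ls}).

A seed passes step 1 with probability at most $C\delta^2$. Its expected cost is thus at most $C(1+\ell_\delta\delta^2)$. It passes steps 1 and 2 exactly when $s$ lies in a fixed subset of $[\tau_i,2\tau_i)$ of length $\min\{\tau_i,2^{k-k_0}l_j\}$. This has probability at least $c\delta\min\{\delta,2^kl_j\}$. By Wald's identity, round $j$ has expected cost at most
\[ C\left(\frac1{2^k\delta l_j}+\frac1{\delta^2}\right)(1+\ell_\delta\delta^2). \]
There are at most $C\ell_\delta$ rounds, all with $l_j>\eta$. Summing over them proves (a).

{\em Part (b).} For each $i$, find a seed that passes step 1 on the current line. The expected cost is at most $C\delta^{-2}$. The two points tested are at distances between $\tau_i/2$ and $5\tau_i/2$ from $\theta^*$, so
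\[ K_1\tau_i^2/8\le U-J(\theta^*)\le25K_2\tau_i^2/8. \]
The set $\{J\le U\}$ therefore contains the ball of radius $2\tau_i/\kappa$ about $\theta^*$, and lies in the ball of radius $5\kappa\tau_i/8$. It follows that, at {\em every} $\delta$-central point and in every direction, the chord of this seed has $s\in I_i$ and $-s'\in I_i$.

Bisection locates both ends to within $\eta$ in $C\ell_\delta$ evaluations, and (\ref{interp}) gives (\ref{ls}). Keep the seed for subsequent line searches, and replace it when too few of its $k$ evaluations remain. Each seed serves at least $ck/\ell_\delta$ searches, which proves (b).\done

\subs{4.3. The rate of convergence.}
Write $\ell=\log(d/\eps)$.

\stm{Theorem 3}{\em Let $d\ge1$ and $\eps\le\eps_0$.

(a) If $k\ge2$ and $\ell\le\eps^{-1/(\beta-1)}$, then
\[ N(\eps,k)\le C\left(d^{3/2}2^{-k}\eps^{-\beta/(\beta-1)}+d\ell\,\eps^{-2/(\beta-1)}\right). \]

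(b) If $k\ge C\ell$, then
\[ N(\eps,k)\le C\left((1+d\ell/k)\,\eps^{-2/(\beta-1)}+d\ell^3\right). \]}

\pf {\em Step 1: descent along a line.} Let $\theta$ be $\delta$-central, and put $x_0=x(0)$. Then $\phi(x_0)=\phi(0)=0$. Since $\Psi(0,0)=\langle\nabla J(\theta),u\rangle$, we have $|x_0|\ge2|\langle\nabla J(\theta),u\rangle|/K_2$. Strong convexity gives $\phi(x_0/2)\le-K_1x_0^2/8$. As $\phi'$ vanishes between $0$ and $x_0$, we also have $|\phi'(x_0/2)|\le K_2|x_0|/2$. Taylor's formula and Young's inequality yield
\[ \phi(\hat x/2)\le-c\langle\nabla J(\theta),u\rangle^2+C(\hat x-x_0)^2. \]
Put $G(\theta)=J(\theta)-J(\theta^*)$, so that $|\nabla J|^2\ge2K_1G$. Averaging over $u$ and using (\ref{ls}) and Lemma 3, we obtain
\begin{equation}
E[G(\theta+\hat xu/2)]\le(1-c/d)G(\theta)+C\delta^{2\beta-2}/d.
\label{desc}
\end{equation}

{\em Step 2: reducing the error by a constant factor.} Suppose that $|\theta_0-\theta^*|\le r\le r_0$. Take $\delta=\gamma r^{1/(\beta-1)}$ with $\gamma\le1$. Perform $T=\lceil C_1d\rceil$ updates $\theta_{j+1}=\theta_j+\hat x_ju_j/2$. We choose $C_1$, then $\gamma$, then $r_0$.

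Let $S$ be the first index with $G(\theta_j)>100K_2r^2$. Before $S$ we have $|\theta_j-\theta^*|\le Cr$, while $r/\delta\le\sqrt{r_0}/\gamma$. For small $r_0$, all these points are $\delta$-central. Since $G(\theta_0)\le K_2r^2/2$, (\ref{desc}) implies
\[ E[G(\theta_{T\wedge S})]\le K_2r^2/2+CC_1\gamma^4r^2, \]
\[ E[G(\theta_T);\,S>T]\le e^{-cC_1}K_2r^2/2+C\gamma^4r^2, \]
with $c,C$ independent of $C_1$ and $\gamma$. Choose $C_1$ large and $\gamma$ small, so that the right sides are at most $K_2r^2$ and $K_1r^2/7200$, respectively. By Markov's inequality, with probability at least $0.98$ we have $S>T$ and $|\theta_T-\theta^*|\le r/6$.

Let $\bar N(r)$ be the bound from Lemma 4 on the expected cost of $T$ line searches. It bounds the expected cost incurred before $T\wedge S$. Abort the run, returning $\theta_0$, if its cost would exceed $100\bar N(r)$ or if some $|\theta_j|$ exceeds $1/4$. Otherwise return the projection of $\theta_T$ onto the ball of radius $r$ about $\theta_0$.

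Whatever its starting point, this run respects its budget and moves by at most $r$. If $|\theta_0-\theta^*|\le r$, it ends within $r/6$ of $\theta^*$ with probability at least $0.97$.

{\em Step 3: iteration.} Put $r_i=2^{-i}r_0$, and let $M$ be the first index with $r_M\le\eps/4$. Start from the origin. At stage $i=0,\dots,M-1$, make $C(M-i)$ independent runs of Step 2 from the current point, with $r=r_i$. Move to an output that is within $r_i/3$ of more than half of the outputs. If there is none, stay put.

Suppose the current error is at most $r_i$. By Hoeffding's inequality, more than half of the outputs are within $r_i/6$ of $\theta^*$, except with probability $8^{-(M-i)}$. When they are, the new error is at most $r_{i+1}$. If stage $i$ is the first at which this fails, the final error is at most $r_i+\sum_{j\ge i}r_j\le3r_i$. The mean square error is therefore at most
\[ r_M^2+\sum_{i<M}9r_i^2\,8^{-(M-i)}\le10r_M^2\le\eps^2. \]

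The total cost is at most $C\sum_{j=1}^Mj\,\bar N(2^jr_M)$. The $j$th term uses the scale $\delta=2^{j/(\beta-1)}\delta_*$, where $\delta_*=\gamma r_M^{1/(\beta-1)}$ is of order $\eps^{1/(\beta-1)}$. At all these scales $\ell_\delta\le C\ell$.

In case (a), $\ell\delta_*\le C$, so that $1+\ell_\delta\delta^2\le C\delta/\delta_*$. Lemma 4(a) then gives
\[ \bar N(2^jr_M)\le C2^{-j/(\beta-1)}\left(d^{3/2}2^{-k}\delta_*^{-\beta}+d\ell\delta_*^{-2}\right). \]
In case (b), Lemma 4(b) gives
\[ \bar N(2^jr_M)\le C2^{-2j/(\beta-1)}(1+d\ell/k)\delta_*^{-2}+Cd\ell. \]
Summing over $j\le M\le C\ell$ proves both bounds.\done

Comparing Theorems 2 and 3 gives the main conclusion. The symbol $\asymp$ denotes equality up to factors that depend only on $\beta,K_1,K_2$.

\stm{Corollary 1}{\em Let $k\ge2$, $\eps\le\eps_0$ and $\ell\le\eps^{-1/(\beta-1)}$.
\begin{itemize}
\item[(i)] If $2^k\le\sqrt d\,\eps^{-(\beta-2)/(\beta-1)}/\ell$, then $N(\eps,k)\asymp d^{3/2}2^{-k}\eps^{-\beta/(\beta-1)}$.
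\item[(ii)] If $k\ge Cd\ell$ and $d\ell^3\le\eps^{-2/(\beta-1)}$, then $N(\eps,k)\asymp\eps^{-2/(\beta-1)}$.
\item[(iii)] For every $k$, $N(\eps,k)$ lies between $c$ and $C\ell^3$ times the expression (\ref{main}).
\end{itemize}}

In case (ii) the dimension does not affect the order of the cost. The dominant expense is finding seeds whose thresholds lie just above the minimum, and each such seed serves all directions.

\sect{5. Limits and an application.}
Every two-valued $X$ with fixed values, generated by inversion, gives an ordered output. One more value can destroy the improvement. The proof below is the usual two-point argument from density estimation [see Tsybakov (2009)]. It is included to show that (A1) is essential.

\stm{Theorem 4}{\em Let $d=1$ and $\eps\le\eps_0$. There are two problems satisfying (A2) and (A3), in which $X$ takes three values and is generated by inversion, and $L$ is monotone with values in $[0,1]$, with the following property. Any algorithm with RMSE at most $\eps$ on both problems uses at least $c\eps^{-(2\beta-1)/(\beta-1)}$ seeds, even if it observes their entire sample paths.}

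\pf Take $r,\delta,\chi$ as in (\ref{hard}), and let $v\in\{0,r\}$. Let $X\in\{1,2,3\}$ have the cumulative probabilities
\[ \rho_1(\theta)=\frac18+\frac\theta{16}-\frac{v\theta}2\chi(\theta/\delta),\qquad\rho_2(\theta)=\frac12+\frac{\theta^2}4-\frac\theta{16}, \]
and put $L(X)=(3-X)/2$. Then $J=(\rho_1+\rho_2)/2=J_v-3/16$, so (A2) and (A3) hold and $\theta^*=v$.

For small $\eps_0$, the function $\rho_1$ increases from $1/16$ to $3/16$, whereas $1/4<\rho_2<1$. If $\xi\notin(1/16,3/16)$, the sample path does not depend on $v$. Otherwise it is a single step at $\rho_1^{-1}(\xi)$, a location with density $\rho_1'$. The two versions of $\rho_1'$ differ by at most $Cr$, and only on $[-\delta,\delta]$. The $\chi^2$ divergence between the laws of one path is thus at most $Cr^2\delta$. Hence the Kullback-Leibler divergence for $n$ paths is at most $Cnr^2\delta$.

An estimator with RMSE at most $r/20$ identifies $v$ with error probability at most $1/100$. Pinsker's inequality then requires $nr^2\delta\ge c$.\done

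In this example $\rho_1'>0$ everywhere, so it falls in the case $M_1>0$ of Dai (2015, Theorem 4). For $\beta=3$, no algorithm in the model of Section 3 can improve the rate $n^{-2/5}$ obtained there, uniformly over such problems.

\stm{Example 1} Dai (2015, Example 1) considers a GI/G/1 queue with service distribution $p(\theta)G_s^1+(1-p(\theta))G_s^2$. Suppose that $G_s^1$ is stochastically larger than $G_s^2$. Generate the service times by composition, with one uniform variable to select the component and another to invert it. Every service time is then nondecreasing in $p(\theta)$, and Lindley's recursion passes this property on to the system times.

Let the output be a nondecreasing function of the average system time with values in $[0,1]$, such as the indicator that it exceeds a target. Then (A1) holds. If $J$ satisfies (A2) and (A3), the KW algorithm converges at the rate $n^{-2/3}$ or faster. The general rate given by Dai for composition is $n^{-2/5}$.

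\sect{6. Summary.}
Table I lists the rates for a fixed dimension, with $n$ the number of evaluations. The first two rows are minimax rates under (A1)-(A3). The last row is the lower bound of Theorem 4, for $d=1$.

\vspace{3mm}
\centerline{Table I. Limits on the RMSE under CRN}
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
output & evaluations per seed & general $\beta$ & $\beta=3$\\ \hline
ordered & fixed $k\ge2$ & $(2^kn)^{-(\beta-1)/\beta}$ & $(2^kn)^{-2/3}$\\ \hline
ordered & unlimited & $n^{-(\beta-1)/2}$ & $n^{-1}$\\ \hline
three values, not ordered & unlimited & $n^{-(\beta-1)/(2\beta-1)}$ & $n^{-2/5}$\\ \hline
\end{tabular}
\end{center}

Continuity of the sample paths is thus not the only property that governs the rate. Binary paths jump, yet order lets them beat $n^{-1/2}$, and with replay they reach any polynomial rate if $J$ is smooth enough.

Logarithmic gaps remain between cases (i) and (ii) of Corollary 1. The constants in Section 4 grow quickly with $\beta$ and have not been optimized. The lower bounds do not cover methods that read or choose the seed, or that know the distribution of $X$.

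\vspace{5mm}
\centerline{REFERENCES}
\begin{enumerate}
\item {\sc A. Akhavan, E. Chzhen, M. Pontil, and A.B. Tsybakov,} {\em Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm,} Journal of Machine Learning Research, 25(370) (2024), pp. 1-50.
\item {\sc H.J. Brascamp and E.H. Lieb,} {\em On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,} Journal of Functional Analysis, 22 (1976), pp. 366-389.
\item {\sc L. Dai,} {\em Convergence rates of finite difference stochastic approximation algorithms,} arXiv:1506.09211, 2015.
\item {\sc J.C. Duchi, M.I. Jordan, M.J. Wainwright, and A. Wibisono,} {\em Optimal rates for zero-order convex optimization: the power of two function evaluations,} IEEE Transactions on Information Theory, 61 (2015), pp. 2788-2806.
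\item {\sc K.J. Dzahini, S. Shashaani, and C. Cartis,} {\em Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part I,} arXiv:2611.10296, 2026.
\item {\sc V. Fabian,} {\em Stochastic approximation of minima with improved asymptotic speed,} Annals of Mathematical Statistics, 38 (1967), pp. 191-200.
\item {\sc P. Glasserman and D.D. Yao,} {\em Some guidelines and guarantees for common random numbers,} Management Science, 38 (1992), pp. 884-908.
\item {\sc Y. Ha, S. Shashaani, and R. Pasupathy,} {\em Complexity of zeroth- and first-order stochastic trust-region algorithms,} arXiv:2405.20116, 2024.
\item {\sc K.G. Jamieson, R.D. Nowak, and B. Recht,} {\em Query complexity of derivative-free optimization,} arXiv:1209.2434, 2012.
\item {\sc J. Kiefer and J. Wolfowitz,} {\em Stochastic estimation of the maximum of a regression function,} Annals of Mathematical Statistics, 23 (1952), pp. 462-466.
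\item {\sc N.L. Kleinman, J.C. Spall, and D.Q. Naiman,} {\em Simulation-based optimization with stochastic approximation using common random numbers,} Management Science, 45 (1999), pp. 1570-1578.
\item {\sc P. L'Ecuyer and G. Yin,} {\em Budget-dependent convergence rate of stochastic approximation,} SIAM Journal on Optimization, 8 (1998), pp. 217-247.
\item {\sc A. Nemirovski and D. Yudin,} {\em Problem Complexity and Method Efficiency in Optimization,} Wiley, New York, 1983.
\item {\sc B.T. Polyak and A.B. Tsybakov,} {\em Optimal order of accuracy of search algorithms in stochastic optimization,} Problems of Information Transmission, 26 (1990), pp. 126-133.
\item {\sc O. Shamir,} {\em An optimal algorithm for bandit and zero-order convex optimization with two-point feedback,} Journal of Machine Learning Research, 18(52) (2017), pp. 1-11.
\item {\sc S.U. Stich, C.L. M\"uller, and B. G\"artner,} {\em Optimization of convex functions with random pursuit,} SIAM Journal on Optimization, 23 (2013), pp. 1284-1309.
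\item {\sc A.B. Tsybakov,} {\em Introduction to Nonparametric Estimation,} Springer, New York, 2009.
\item {\sc H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin,} {\em Sharp minimax rates for highly smooth strongly convex zeroth-order optimization,} arXiv:2610.00276, 2026.
\end{enumerate}
\end{document}
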